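# Beyond Covering Spaces: Classifying the Homotopy Blindspots of Higher-Order Message-Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order message-passing (HOMP) is the standard template for neural networks on simplicial and cell complexes. Eitan et al. (2025) used common covers to exhibit pairs of complexes that no HOMP model separates, although they differ in homology or orientability. In the first part of this paper, we determine exactly which homotopy types can be confused in this way. Two connected finite complexes are homotopy equivalent to HOMP-indistinguishable simplicial complexes if and only if their Euler characteristics agree. For disconnected complexes, the complete invariant is an explicit triple of integers. In the second part, we show that any two closed connected 3-manifolds, orientable or not, have HOMP-indistinguishable cell decompositions. In both results, one pair of inputs defeats all models, of every depth and width. Neither result is within reach of the covering criterion.

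## 1 Introduction

Networks on cell complexes are meant to exploit the shape of their input. Most of them follow the HOMP scheme, in which each cell repeatedly collects messages from incident and adjacent cells.

Eitan et al. (2025) found the first topological limits of this scheme. Their Theorem 4.2 says that two complexes with equally many vertices are indistinguishable if all their components share a cover. Their Theorem 4.3 applies this to tori, cylinders and Möbius strips, and concludes that HOMP misses diameter, orientability, planarity and homology.

Sharing a cover is very restrictive, since it forces the universal covers to agree. The criterion therefore cannot confuse a contractible complex with a non-contractible one, or the 3-sphere with the 3-torus. It also gives no list of the invariants that survive. This leaves a basic question: *if depth and width are unrestricted, which topological information is HOMP guaranteed to retain?*

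We answer this question completely for homotopy invariants of finite complexes, and for homeomorphism invariants of closed connected 3-manifolds. The difficulty is that a sufficiently deep model reads the entire complex, so a topological change cannot be hidden by moving it far away. We instead build complexes whose incidence counts agree exactly, at every cell.

**Our contributions.** (1) We introduce the *Euler profile*, a triple of integers, and prove that HOMP determines it. (2) We prove that any finitely many homotopy types with the same profile have pairwise indistinguishable simplicial models, so HOMP determines no further homotopy invariant (Theorem 4.4). (3) We prove that any finitely many closed connected 3-manifolds have pairwise indistinguishable cell decompositions (Theorem 4.6). (4) We show that barycentric subdivision does not remove the first limitation, although it does partly remove the second.

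## 2 Previous Work

**Expressivity of topological networks.** Message-passing on graphs has the separating power of color refinement (Xu et al., 2019; Morris et al., 2019). Bodnar et al. (2021a,b) carried this correspondence over to complexes. The closest work to ours is Eitan et al. (2025), whose criterion extends that of Bamberger (2022) for graphs. Akbari et al. (2026) characterize refinement on combinatorial complexes by counting logics and pebble games. De Santis et al. (2026) show that a refinement of vertex pairs, using cyclic orders, determines the type of a triangulated closed surface. Ballester et al. (2025) and Schmidt et al. (2026) study learning on triangulated manifolds experimentally. To our knowledge, the spaces that admit indistinguishable representatives have not been classified before.

**Local invariants and covers.** Levitt (1992) proved that a numerical homotopy invariant with a local formula is a multiple of the Euler characteristic. Yu (2009) has a related result for manifolds. Deep HOMP models are not local formulas, and the Euler profile is indeed finer than the Euler characteristic. Connected graphs that color refinement cannot separate have a common finite cover (Leighton, 1982). Our results show how completely this fails for complexes.

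**Borrowed techniques.** Completing a skeleton along a basis of a stabilized homology module is the method of Wall (1965). Our 3-manifold argument uses the surgery theorems of Wallace (1960) and Lickorish (1962, 1963), and standard moves on framed links (Rolfsen, 1976; Kirby, 1978). Its regluing step is in the spirit of mutation (Ruberman, 1987). What we add is a way to carry out these operations with prescribed incidence counts.

## 3 Preliminaries

**Cell complexes.** All input complexes are finite. We call a regular CW complex *polyhedral* if any two closed cells are disjoint or meet in a single closed cell. Simplicial complexes are polyhedral. We write $x\le y$ when $x$ is a face of $y$, equality allowed, and then call $y$ a coface of $x$.

A polyhedral complex becomes a combinatorial complex when each cell is identified with its vertex set and ranked by dimension. Inclusion of vertex sets is then the face relation. Indeed, if all vertices of $x$ lie in $y$ but $x\not\le y$, a minimal face of $x$ not contained in $y$ meets $y$ in its whole boundary sphere, which is not a cell.

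**Neighborhood functions.** We allow all the natural neighborhoods of Eitan et al. (2025). For an $r$-cell $x$ and any $s$, these are:

- the $s$-dimensional faces of $x$, and its $s$-dimensional cofaces;
- the set $\mathcal A_{r,s}(x)$ of $r$-cells sharing an $s$-dimensional coface with $x$;
- the set $\mathrm{co}\mathcal A_{r,s}(x)$ of $r$-cells sharing an $s$-dimensional face with $x$.

**Higher-order message-passing.** Input features are constant unless stated otherwise. A model applies finitely many updates
$$
\mathbf h^{(t+1)}_x=\beta\Big(\bigotimes_{\mathcal N}\ \bigoplus_{y\in\mathcal N(x)}\mathsf{MLP}^{(t)}_{\mathcal N,\dim x}\big(\mathbf h^{(t)}_x,\mathbf h^{(t)}_y\big)\Big).
$$
Here $\bigoplus$ is permutation invariant, $\bigotimes$ combines the neighborhoods, and $\beta$ is an activation. The output is a function of the multiset of pairs (dimension, final feature). Two complexes are *HOMP-indistinguishable* if every model gives them the same output.

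## 4 The Blindspots of Higher-Order Message-Passing

### 4.1 A counting criterion for HOMP-indistinguishability

**Definition 4.1 (Common equitable coloring).** A coloring of the cells of $\mathcal X\sqcup\mathcal Y$ is a *common equitable coloring* if:

1. the color of a cell determines its dimension and its numbers of faces and cofaces of each color;
2. each color occurs equally often in $\mathcal X$ and in $\mathcal Y$.

**Lemma 4.2 (Counting criterion).** *Two polyhedral complexes are HOMP-indistinguishable if and only if they have a common equitable coloring. The same holds for inputs with features, if the color is required to determine the feature.*

This is the familiar link with color refinement. The one point needing care is that incidence counts also control every adjacency and coadjacency. The proof is in Appendix A.

### 4.2 Homotopy limitations

**Definition 4.3 (Euler profile).** For a finite complex $K$, let $\chi^+(K)$ be the sum of the Euler characteristics of the components with $\chi>0$. Define $\chi^-(K)$ likewise using $\chi<0$. Put $\zeta(K)=1$ if some component has $\chi=0$, and $\zeta(K)=0$ otherwise. The *Euler profile* of $K$ is $(\chi^+(K),\chi^-(K),\zeta(K))$.

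**Theorem 4.4 (Classification of homotopy blindspots).**

1. *HOMP-indistinguishable polyhedral complexes have the same Euler profile.*
2. *Let $K_1,\dots,K_n$ be nonempty finite CW complexes with the same Euler profile. Let $d\ge5$ be odd, with $d\ge\dim K_j$ for all $j$. Then there are pairwise HOMP-indistinguishable $d$-dimensional simplicial complexes $\mathcal X_j\simeq K_j$.*

**Corollary 4.5.** *A homotopy invariant agrees on all HOMP-indistinguishable pairs of simplicial complexes if and only if it is a function of the Euler profile. For connected complexes, this holds if and only if it is a function of $\chi$.*

For example, every finitely presented group is the fundamental group of a 5-dimensional simplicial complex that is indistinguishable from a contractible one. To see this, wedge 2-spheres or 3-spheres onto a presentation complex until $\chi=1$. Similarly, the homotopy type of $\mathbb{CP}^2$ can be confused with that of $S^2\vee S^4$, and with that of three points. In contrast, a point can never be confused with the disjoint union of a point and a circle, although both have $\chi=1$.

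The complete proof of Theorem 4.4 occupies Appendices A.2 and B.

*Proof sketch of part 2.* We first replace each simplex by a suitable number of copies, so that all face maps have fibers of constant size. The resulting $(d-1)$-skeleta have identical incidence counts for all $K_j$. Each skeleton has surplus $(d-1)$-spheres, whose number is fixed by the Euler characteristic. Filling these spheres one at a time would destroy the regularity. We instead wedge on a finely triangulated bouquet of $d$-spheres and alter the attaching maps of its many top cells. The alterations use all simplices of the skeleton evenly, while their net effect is to fill exactly the surplus spheres.

### 4.3 Limitations on 3-manifolds

Every closed 3-manifold has $\chi=0$. In this dimension we can prescribe the homeomorphism type of the inputs.

**Theorem 4.6 (All 3-manifolds can be confused).** *Any finitely many closed connected 3-manifolds have pairwise HOMP-indistinguishable polyhedral cell decompositions.*

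Thus HOMP determines no nonconstant homeomorphism invariant of these manifolds. In particular, it cannot recognize the 3-sphere. Appendix C contains the complete proof.

*Proof sketch.* We take an orientable and a non-orientable flat manifold that cover one orbifold with the same degree. Every closed connected 3-manifold arises from one of them by surgery on knots that wrap an even number of times around their images in the orbifold. Each such surgery can be performed by cutting along a torus and regluing by a reflection. We tile the torus so that this reflection preserves the image of every cell in the orbifold. Coloring cells by these images, we find that no incidence count changes.

### 4.4 Subdivision

In a *labeled* barycentric subdivision, each vertex receives the dimension of its cell as a feature. The complexes of Theorem 4.4 stay indistinguishable after any number of such subdivisions (Lemma B.1). On 3-manifolds, however, one subdivision makes a common cover necessary.

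**Proposition 4.7.** *Suppose that polyhedral decompositions of two closed connected 3-manifolds have HOMP-indistinguishable labeled barycentric subdivisions. Then the manifolds have a common finite cover, of the same degree over both.*

This follows from the chamber argument behind Delaney–Dress symbols (Dress, 1987), recalled in Appendix C.4. We include it to delimit Theorem 4.6.

## 5 Conclusion

The homology examples of Eitan et al. (2025) belong to a general phenomenon. Even at unlimited depth, the only homotopy information HOMP always retains is the Euler profile. On closed connected 3-manifolds, no topological information is always retained.

**Limitations and future work.** These are worst-case statements, and the complexes we build are large. Diameter and planarity are not homotopy invariants, so they fall outside the classification. The decompositions in Theorem 4.6 contain prisms as well as simplices. We do not know whether they can be made simplicial, or whether equal Euler characteristic suffices for manifolds of dimension at least four.

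# Appendix

Appendix A proves Lemma 4.2 and part 1 of Theorem 4.4. Appendix B proves part 2. Appendix C proves Theorem 4.6 and Proposition 4.7, and does not depend on Appendix B.

## A Equitable Colorings

### A.1 Proof of Lemma 4.2

We use the Euler relation: for cells $u\le z$ of a regular CW complex,
$$
\sum_{u\le v\le z}(-1)^{\dim v-\dim u}=\begin{cases}1&u=z,\\0&u\ne z.\end{cases}\tag{1}
$$
This is Proposition 3.8.9 of Stanley (2012), applied to the boundary sphere of $z$.

Suppose a common equitable coloring is given. We claim that, for every neighborhood function $\mathcal N$, the number of cells of a color $a$ in $\mathcal N(x)$ depends only on the color of $x$. For faces and cofaces this is the definition.

For $\mathrm{co}\mathcal A_{r,s}$, let $g(z)\in\{0,1\}$ indicate whether $z$ has an $s$-dimensional face, and put
$$h(v)=\sum_{u\le v}(-1)^{\dim v-\dim u}g(u).$$
Both functions depend only on color, and (1) gives $\sum_{v\le z}h(v)=g(z)$. The common faces of two $r$-cells $x,y$ are the faces of $x\cap y$. Hence $\sum_{v\le x,y}h(v)$ is the indicator of $y\in\mathrm{co}\mathcal A_{r,s}(x)$. Summing over the $r$-cells $y$ of color $a$, the required number is
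$$\sum_{v\le x}h(v)\cdot\#\{y\ge v: y\text{ has color }a\},$$
which depends only on the color of $x$.

For $\mathcal A_{r,s}$, reverse the order. The same argument applies, because the common cofaces of $x$ and $y$, if there are any, have a least element, namely their intersection.

By the claim and induction on layers, cells of one color have the same feature in every model. The colors have equal multiplicities in the two complexes, so the outputs agree.

Conversely, run color refinement on the face and coface relations of $\mathcal X\sqcup\mathcal Y$, starting from dimensions and input features. It stabilizes after finitely many rounds at a coloring satisfying condition 1. Each round is computed by one HOMP layer. Its MLPs send the finitely many current features to one-hot vectors, $\bigoplus$ is a sum, $\bigotimes$ is concatenation, and $\beta$ is ReLU. A cell retains its old color because it is its own face. If condition 2 failed, this model would separate the complexes. ∎

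### A.2 Proof of Theorem 4.4, part 1

Take a common equitable coloring. Let $m_{ab}$ be the number of faces and cofaces of color $b$ of a cell of color $a\ne b$. Join $a$ and $b$ when $m_{ab}>0$, and call the components of this graph *blocks*.

A component $C$ of either complex uses exactly the colors of one block. If $n_a(C)$ counts its cells of color $a$, double counting gives
$$n_a(C)\,m_{ab}=n_b(C)\,m_{ba}.$$
The block therefore determines the vector $(n_a(C))_a$ up to a positive factor. In particular, it determines the sign of $\chi(C)=\sum_a(-1)^{\dim a}n_a(C)$.

By condition 2, every block occurs in both complexes and contributes the same total Euler characteristic to each. Grouping the blocks by sign proves the claim. ∎

## B Realizing Homotopy Types

### B.1 Uniform colorings

We work with Δ-complexes, that is, semi-simplicial sets, with face maps $\partial_i$. A map of finite sets is *uniform* if it is onto and its fibers have equal size. Compositions of uniform maps are uniform.

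A coloring of a finite Δ-complex is *uniform* if each color class consists of simplices of one dimension and each $\partial_i$ maps each class uniformly onto a class. Its *pattern* records the colors, their dimensions and multiplicities, and the action of the $\partial_i$ on colors.

**Lemma B.1.** *If two Δ-complexes have uniform colorings with the same pattern, then for every $k\ge2$ their $k$-th barycentric subdivisions are HOMP-indistinguishable simplicial complexes, with or without labels.*

*Proof.* A simplex of the subdivision is a $q$-simplex $y$ together with a chain $\emptyset\ne F_0\subsetneq\dots\subsetneq F_m=\{0,\dots,q\}$. Color it by the chain and the color of $y$. A face map either leaves $y$ unchanged or applies to it an iterated face map determined by the chain. So the new coloring is uniform, and its pattern is determined by the old one. It also determines the labels.

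After two subdivisions we have a simplicial complex with ordered simplices. The pattern determines the number $f_{ba}$ of faces of color $a$ of a simplex of color $b$. By uniformity, every simplex of color $a$ has $f_{ba}n_b/n_a$ cofaces of color $b$, where $n_a,n_b$ are the multiplicities. Lemma 4.2 applies. ∎

The following rule is immediate from the definition.

**Gluing rule.** Let $Y$ be uniformly colored, $(W,W_0)$ a pair of finite Δ-complexes, and $F$ a finite set. Let $f:F\times W_0\to Y$ be a Δ-map such that $f(\cdot,\sigma)$ is uniform onto a color class for each simplex $\sigma$ of $W_0$. Then $Y\cup_f(F\times W)$ is uniformly colored, with a new class $F\times\{\sigma\}$ for each $\sigma\notin W_0$. Its pattern depends only on the old pattern, on $(W,W_0)$, on $|F|$, and on the target classes.

**Setup.** Replace each $K_j$ by a homotopy equivalent finite simplicial complex of the same dimension (Hatcher, 2002, Theorem 2C.5). Components with positive, negative and zero Euler characteristic can be treated separately, using disjoint sets of colors. So assume that $\chi$ has one sign $\varepsilon\in\{1,-1,0\}$ on all components of all $K_j$.

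If $\varepsilon\neq0$, give a component $A$ the weight $w(A)=|\chi(A)|$. If $\varepsilon=0$, choose any positive integer weights with the same total in every $K_j$. In both cases
$$\chi(A)=\varepsilon\,w(A),$$
and the total weight $w$ of $K_j$ does not depend on $j$.

We describe the construction for one complex $K=K_j$. It involves integers $N_1,N_2,\dots$, then $\ell$, then $T$. Each need only be large or divisible enough, given the earlier choices. We take the same values for all $j$.

### B.2 A uniform skeleton

A tilde denotes a universal cover.

**Lemma B.2.** *There is an infinite-dimensional Δ-complex $Z\simeq K$ with $|Z_k|=N_k$ and $N_0=w$, with the following properties. Write $X$ for its $(d-1)$-skeleton, and $Z^A$, $X^A$ for the components corresponding to $A$.*

*(a) Every face map $Z_k\to Z_{k-1}$ is uniform.*

*(b) $Z^A$ has $w(A)$ vertices, and each carries a null-homotopic loop edge.*

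*(c) $H_k(\tilde Z^A,\tilde X^A)=0$ for $k\ne d$. The module $P_A=H_d(\tilde Z^A,\tilde X^A)$ is free over $\mathbb Z[\pi_1A]$ of rank $w(A)r$, where $r=\chi(X)/w-\varepsilon$ is an integer and $r\ge3$.*

Note that $r$ is the same for all $j$.

*Proof.* **A simplicial set with a consistent measure.** Let $S(A)$ be the simplicial set of all sequences $(a_0,\dots,a_k)$ of vertices lying in a common simplex of $A$, with repetitions allowed. It is covered by the contractible pieces $S(\sigma)$, $\sigma\in A$, which intersect as the simplices do. By the nerve theorem, $|S(A)|\simeq A$.

Choose a spanning tree $A_0\subset A$ and put $S=\bigsqcup_A S(A)/S(A_0)$. Then $|S|\simeq K$, each $S_k$ is finite, and $S$ has one vertex per component. We regard $S$ as a Δ-complex, keeping its degenerate simplices as simplices. This does not change its homotopy type (Segal, 1974, Proposition A.1).

Choose $A$ with probability $w(A)/w$, then a uniformly random simplex of $A$, then $k+1$ independent uniformly random vertices of that simplex. This gives a distribution $\nu_k$ on $S_k$ with positive rational values. Every $\partial_i$ sends $\nu_k$ to $\nu_{k-1}$.

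**Construction of $Z$.** We build $Z$ and a Δ-map $p:Z\to S$ by induction on dimension. A *$k$-frame* is a pair $(\sigma,\xi)$, where $\sigma\in S_k$ and $\xi:\partial\Delta^k\to Z$ lifts the boundary of $\sigma$. For $k=0$, $\xi$ is empty. Each frame will receive a positive number of *fillers*, meaning simplices over $\sigma$ with boundary $\xi$.

Given $\sigma\in S_k$, lift the proper faces of $\Delta^k$ in order of increasing dimension. For each face, choose uniformly and independently among the fillers of the frame already determined. Every lift $\xi$ of the boundary occurs with a positive rational probability $\Pr(\xi\mid\sigma)$. Give $(\sigma,\xi)$ exactly
$$N_k\,\nu_k(\sigma)\Pr(\xi\mid\sigma)\tag{2}$$
fillers, where $N_k$ clears all denominators. Then $|Z_k|=N_k$. For $k=0$ we take $N_0=w$, which puts $w(A)$ vertices over $A$.

Now draw $\sigma$ from $\nu_k$ and lift all its faces at random, including $\sigma$ itself. By (2), the result $z$ is uniformly distributed on $Z_k$. Its face $\partial_iz$ is the random lift of $\partial_i\sigma$, and $\partial_i\sigma$ has distribution $\nu_{k-1}$. So $\partial_iz$ is uniformly distributed on $Z_{k-1}$. This proves (a).

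**Homotopy type.** Since every frame has a filler, any lift of a Δ-map to $S$ extends from a subcomplex to the whole domain. In particular, $p$ has a section $s$.

Give $Z\times[0,1]$ the standard prism triangulation. Its simplices consist of some $z\in Z_k$ and a strict chain in $\{0,\dots,k\}\times\{0,1\}$ that projects onto $\{0,\dots,k\}$. Send each to the corresponding degeneracy of $p(z)$. This is a Δ-map to $S$. Its lifts $\mathrm{id}$ and $sp$ on the two ends extend to a homotopy, so $p$ is a homotopy equivalence. A filler over a degenerate edge, with both ends at one vertex, is the loop required in (b).

**The module.** The relative homology in (c) vanishes below degree $d$ because $X$ is the $(d-1)$-skeleton. It can also be computed from the mapping cylinder of a cellular map $X^A\to A$. This gives a finite free $\mathbb Z[\pi_1A]$-complex in degrees at most $d$. Hence the homology vanishes above degree $d$, and there is an exact sequence
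$$0\to P_A\to C_d\to\dots\to C_0\to0.$$
It splits, so $P_A$ is finitely generated and stably free. Since $d$ is odd, its rank is $\chi(X^A)-\chi(A)$.

By (a), $w$ divides $N_k$, and $Z^A$ has $N_kw(A)/w$ simplices of dimension $k$. So $r$ is an integer and the rank is $w(A)r$.

Finally, $P_A$ depends only on the map $X\to S$. Multiplying $N_{d-1}$ by an integer adds parallel copies of the $(d-1)$-simplices. By the exact sequence of a triple, each new simplex over $A$ adds a free summand of rank one to $P_A$. Thus, for a sufficiently large multiple, every $P_A$ is free and $r\ge3$. We fix such an $N_{d-1}$ before constructing the higher dimensions. ∎

### B.3 Spreading a basis evenly

**Lollipops.** Let $\hat D$ consist of $\Delta^d$ and a path of $2\ell$ alternately directed edges, running from a base point to vertex $0$ of $\Delta^d$. Let $D$ be $\hat D$ without its open $d$-simplex. Let $\Phi$ be the set of Δ-maps $\hat D\to Z$, and let $\Phi_v$ consist of those sending the base point to $v$.

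Evaluation at any $k$-simplex of $\hat D$ is a uniform map $\Phi\to Z_k$. Indeed, prescribe the image of a maximal simplex and extend along the path. By Lemma B.2(a), each further edge has $N_1/w$ possible images, and the $d$-simplex has $N_d/w$. Every other simplex of $\hat D$ is a face of a maximal one. In particular, all the sets $\Phi_v$ have the same size $f$.

Fix a lift $\tilde v$ of each vertex $v$ of $Z^A$. A map $\varphi\in\Phi_v$ lifts uniquely from $\tilde v$. We write $[\varphi]\in P_A$ for the class of its lifted $d$-simplex.

**A graph with coprime degrees.** Take a connected cubic graph on $2r-2$ vertices, and subdivide each edge once. Call the result $G$, and direct its edges toward the new vertices. It is uniformly colored by three classes: old vertices, new vertices and edges. Fix a basis $z_1,\dots,z_r$ of the cycle group $H_1(G)\subset\mathbb Z^{E(G)}$.

**Lemma B.3.** *For large $\ell$ and every sufficiently large multiple $T$ of $f$, there are uniform maps*
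$$\varphi_+,\varphi_-:Z_0\times E(G)\times\mathbb Z/T\to\Phi,\qquad \varphi_\pm(v,e,t)\in\Phi_v,$$
*such that, for every $A$, the elements*
$$b_{v,i}=\sum_{e,t}z_i(e)\big([\varphi_+(v,e,t)]-[\varphi_-(v,e,t)]\big),\qquad v\in Z^A_0,\ 1\le i\le r,\tag{3}$$
*form a basis of $P_A$.*

*Proof.* Index any basis of $P_A$ as $(b_{v,i})$. We choose $\varphi_\pm$ so that (3) holds.

The module $P_A$ is the group of $d$-chains of $\tilde Z^A$ modulo boundaries. Since $d$ is odd, the boundary of a $(d+1)$-simplex has coefficient sum $1$. So each $b_{v,i}$ is represented by a chain with coefficient sum $0$.

Join $\tilde v$ by an edge path to vertex $0$ of each simplex in this chain. The loop edges of Lemma B.2(b) lift to loops. By inserting them, we make all these paths alternating and of one length $2\ell$. We obtain a homomorphism $\eta_v:H_1(G)\to\mathbb Z^{\Phi_v}$ whose values have coefficient sum $0$, with $[\eta_v(z_i)]=b_{v,i}$.

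Let $\mathbf 1\in\mathbb Z^{E(G)}$ be the sum of all edges. Its boundary has coefficients $2$ and $-3$, which are coprime. So some homomorphism $\theta:\mathbb Z^{E(G)}\to\mathbb Z$ vanishes on cycles and satisfies $\theta(\mathbf 1)=1$. The cycle group is a direct summand, so there is a retraction $\kappa_0$ onto it. Then $\kappa(c)=\kappa_0(c-\theta(c)\mathbf 1)$ is a retraction with $\kappa(\mathbf 1)=0$.

Fix $v$ and put $a_e=\eta_v(\kappa(e))$. Then
$$\sum_e z_i(e)\,a_e=\eta_v(z_i),\qquad\sum_e a_e=0.\tag{4}$$
Write each $a_e$ as a sum of differences $\varphi-\varphi'$, and assign the pairs $(\varphi,\varphi')$ to $e$. By the second identity in (4), each $\varphi\in\Phi_v$ occurs equally often in the first and second positions overall, say $m_\varphi$ times.

Add $T|E(G)|/f-m_\varphi$ copies of $(\varphi,\varphi)$ for every $\varphi$. There are now $T|E(G)|$ pairs, and all $\varphi$ occur equally often in each position. For large $T$, the added pairs can be distributed so that every edge has exactly $T$ pairs. Enumerate these as $(\varphi_+(v,e,t),\varphi_-(v,e,t))$. Both maps are uniform. The added pairs contribute zero, so the first identity in (4) gives (3). ∎

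### B.4 Proof of Theorem 4.4, part 2

**A bouquet of spheres.** Let $\mathrm{Cyc}_T$ be the directed cycle with edges $c_t$, $t\in\mathbb Z/T$, colored by dimension. Give each simplex of $\partial\Delta^{d-3}$ its own color. The join
$$J=\partial\Delta^{d-3}*\mathrm{Cyc}_T*G$$
is uniformly colored by tuples of colors. It is $d$-dimensional and homotopy equivalent to a wedge of $r$ spheres $S^d$. The cycles $[\partial\Delta^{d-3}]*[\mathrm{Cyc}_T]*z_i$ form a basis of $H_d(J)$.

Take vertex $0$ of $\partial\Delta^{d-3}$ as the base point, and fix a facet $\tau$ of $\partial\Delta^{d-3}$ containing it. The $d$-simplices $x_{e,t}=\tau*c_t*e$ form one color class. Let $U$ be $J$ with their interiors removed. It contains the $(d-1)$-skeleton of $J$, so it is simply connected.

**The complex.** The wedge $W_0=\partial\Delta^d\vee D\vee D$ is homotopy equivalent to a wedge of three $(d-1)$-spheres. Call their classes $\iota,\delta_+,\delta_-$. There is a $d$-dimensional simplicial complex $W\supset W_0$ that is homotopy equivalent, relative to $W_0$, to $W_0$ with one $d$-cell attached along $\iota+\delta_+-\delta_-$. It is the simplicial mapping cone of a simplicial approximation to this map (Hatcher, 2002, §2.C). Order its vertices compatibly with $W_0$.

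Wedge a copy $U_v$ of $U$ onto each vertex $v$ of $X$. Then attach one copy of $W$ for each triple $(v,e,t)$. Its summand $\partial\Delta^d$ goes to the boundary of $x_{e,t}$ in $U_v$. Its two summands $D$ go to $X$ by $\varphi_+(v,e,t)$ and $\varphi_-(v,e,t)$. Call the result $Y$.

Color $X$ by dimension. Both steps obey the gluing rule, because the maps $\varphi_\pm$ and the evaluation maps are uniform. The pattern of $Y$ depends only on $d,N_0,\dots,N_{d-1},r,\ell,T$ and the choice of $W$. It is therefore the same for all $K_j$. By Lemma B.1, it remains to prove that $Y\simeq Z$.

**Its homotopy type.** Replace each copy of $W$ by the single $d$-cell it models. This gives a CW complex $Y'\simeq Y$. Define $g:Y'\to Z$ to be the inclusion on $X$ and the constant map to $v$ on $U_v$. On the cell $(v,e,t)$, extend it through the contractible complex $\hat D\vee\hat D$, using $\varphi_\pm(v,e,t)$.

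Work in the component corresponding to $A$. The inclusions of $X$ in $Y'$ and in $Z$ are isomorphisms on $\pi_1$, and hence so is $g$. Modulo $X$, the cell $(v,e,t)$ has the same boundary as $x_{e,t}$. Thus
$$C_*(\tilde Y',\tilde X)\cong\bigoplus_{v}\mathbb Z[\pi_1A]\otimes C_*(J,\mathrm{pt}).$$
Its homology is concentrated in degree $d$, where it is free with one generator for each pair $(v,i)$. Up to a global sign, this generator has coefficient $z_i(e)$ on the cell $(v,e,t)$.

The map $g$ sends that cell to $[\varphi_+(v,e,t)]-[\varphi_-(v,e,t)]$, and sends the cells of $U_v$ to zero. By (3), it sends the generator to $\pm b_{v,i}$. So $H_*(\tilde Y',\tilde X)\to H_*(\tilde Z,\tilde X)$ is an isomorphism. By the five lemma, $g$ induces a homology isomorphism of universal covers. Whitehead's theorem now shows that $g$ is a homotopy equivalence. ∎

## C Realizing 3-Manifolds

We work in the piecewise linear category.

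### C.1 Two flat manifolds

Let $\Gamma$ be the group of maps $x\mapsto Qx+t$ of $\mathbb R^3$, where $Q$ is a signed permutation matrix and
$$t\in\mathbb Z^3\ \text{ if }\det Q=1,\qquad t\in\mathbb Z^3+(\tfrac12,\tfrac12,\tfrac12)\ \text{ if }\det Q=-1.$$
If $Q$ is a reflection, it leaves some coordinate unchanged, and $t$ shifts that coordinate. So $\Gamma$ contains no reflections, and the singular set of the orbifold $O=\mathbb R^3/\Gamma$ has dimension at most one. A generic point of the $z$-axis has stabilizer generated by the quarter turn $\rho(x,y,z)=(-y,x,z)$.

Consider the lattices with the following bases:
$$\Lambda_+:\ (3,3,0),\ (3,0,3),\ (0,3,3),\qquad\Lambda_-:\ (3,3,0),\ (3,-3,0),\ (0,0,6).$$
Let $\gamma(x,y,z)=(x+\frac32,\,y+\frac32,\,\frac12-z)$. Put $\Gamma_+=\Lambda_+$ and $\Gamma_-=\Lambda_-\cup\gamma\Lambda_-$. Both subgroups act freely. The lattices have covolumes $54$ and $108$, so both subgroups have index $48\cdot54$ in $\Gamma$.

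Thus $B_\pm=\mathbb R^3/\Gamma_\pm$ cover $O$ with the same degree. The manifold $B_+$ is orientable and $B_-$ is not. In each, the orientation-preserving subgroup of the fundamental group is $\Lambda_\pm\subset3\mathbb Z^3$.

Each listed basis vector $b$ has an orientation-preserving sixth root $s_b\in\Gamma$:

- For $b=6e_3$, take the translation by $e_3$.
- For $b=3(e_i\pm e_j)$, take $x\mapsto Qx+e_i$, where $Q$ is the half turn about $e_i\pm e_j$. Its square is the translation by $e_i\pm e_j$.

No conjugate of $s_b$ or $s_b^2$ lies in $\Gamma_+$ or $\Gamma_-$. If $b$ is listed for $\Lambda_\pm$, then $\langle s_b\rangle\cap\Gamma_\pm=\langle s_b^6\rangle$.

### C.2 Symmetric surgery descriptions

**Lemma C.1.** *Let $M$ be a closed connected 3-manifold. Let $B=B_+$ if $M$ is orientable, and $B=B_-$ otherwise. There are disjoint knots $k_i$ in the nonsingular part of $O$, with solid torus neighborhoods, meridians $\mu_i$ and longitudes $\lambda_i$, and a component $\hat k_i\subset B$ of the preimage of each, such that:*

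*(a) every component of the preimage of $k_i$ in $B_+$ or $B_-$ covers $k_i$ with degree at least $3$;*

*(b) the degree $m_i$ of $\hat k_i\to k_i$ is even;*

*(c) surgery on the knots $\hat k_i$ along the slopes $\mu_i+m_i\lambda_i$ yields $M$.*

Here $m_i\lambda_i$ lifts to a longitude of $\hat k_i$. So the slope in (c) is a framing that differs from this longitude by $\pm1$. Either sign can be obtained by choosing the orientation of $\mu_i$.

*Proof.* Every closed connected 3-manifold is obtained by surgery on a framed link, in $S^3$ if it is orientable and in the twisted $S^2$-bundle over $S^1$ otherwise (Wallace, 1960; Lickorish, 1962, 1963). Such surgeries can be reversed and composed. So $M$ is obtained by surgery on a framed link $L\subset B$.

**Step 1: homotopy classes.** The components of $L$ preserve orientation, so they represent elements of $\Lambda_\pm$. For each of the three basis vectors, add a framed knot representing it, together with a $0$-framed meridian of that knot. These pairs of surgeries cancel. Slide every other component over the three knots until it represents the first basis vector. We may thus assume that each component of $L$ represents a basis vector.

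**Step 2: a symmetric link.** For a component representing $b$, choose a generic path from a point $x\in\mathbb R^3$ to $s_b(x)$. Its image in $O$ is a knot missing the singular set, and different components give disjoint knots. The $\langle s_b\rangle$-translates of the path form a line whose stabilizer in $\Gamma$ is $\langle s_b\rangle$. The image of this line in $B$ is a knot that represents $b$ and covers its image in $O$ six times.

These knots form a link $L_0$ homotopic to $L$. They satisfy (a) and (b), by Appendix C.1. Choose any longitudes in $O$, and frame $L_0$ by the slopes $\mu+6\lambda$.

**Step 3: correcting twists.** Homotopic framed links differ by isotopies, crossing changes and unit changes of framing. Each change is a twist along a disk meeting the link transversally in two points or one point. It is realized by $\pm1$ surgery on the boundary of that disk. The disks can be taken to be thin ribbons around arcs, so by general position they can be chosen disjoint.

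Hence $M$ is obtained by surgery on $L_0$ together with $\pm1$ surgeries on the boundaries of disjoint ribbons $R_j$. Each $R_j$ meets $L_0$ at one or two marked points of its core arc $\alpha_j$.

**Step 4: making the twists symmetric.** Prolong each ribbon until $\alpha_j$ ends at a generic point of the image of the $z$-axis. Put the arcs in general position, sliding the marked points along $L_0$ if needed. Their images in $O$ are then embedded and disjoint. They meet the singular set only at their ends on the axis, and meet the image of $L_0$ only at the marked points.

Lift $\alpha_j$ to an arc ending on the $z$-axis. At that end take a small disk perpendicular to the axis. Attach to it the lifted ribbon and its three images under the powers of $\rho$. For thin ribbons, this four-armed disk is $\rho$-invariant and disjoint from its other $\Gamma$-translates. It projects to an embedded disk $R'_j\subset B$, and these disks are disjoint.

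We claim that the three new arms miss $L_0$. Otherwise, some lifted marked point $q$ and its image $\rho^aq$, with $1\le a\le3$, both lie over $L_0$. They lie over the same component, since the components have disjoint images in $O$. Hence
$$\rho^a=h's_b^{\,c}h^{-1}\quad\text{for some }h,h'\in\Gamma_\pm\text{ and }c\in\mathbb Z.$$
Comparing determinants shows that $h$ and $h'$ have the same linear part. So the linear part of the right side is the identity or a half turn about some $e_i\pm e_j$. The left side is a nontrivial rotation about $e_3$, a contradiction.

Retracting the new arms therefore isotopes $\partial R'_j$ to $\partial R_j$ in the complement of the other surgery curves, preserving the disk framing. So we may use $\partial R'_j$ instead. Its image in $O$ is a knot all of whose lifts to $B_\pm$ have degree $4$, since $\Gamma_\pm$ are torsion free. The disk framing is $\rho$-invariant, so it is the lift of $4\lambda$ for a longitude $\lambda$ of that knot. The $\pm1$ surgery has slope $\mu+4\lambda$ for a suitable orientation of $\mu$. ∎

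### C.3 Proof of Theorem 4.6

Apply Lemma C.1 to each of the given manifolds. After a small isotopy, all the resulting knots in $O$ are disjoint. We build one cell structure adapted to all of them.

**Tiled tori.** Let $k$ be one of these knots, with data $\mu,\lambda,m$ and a thin solid torus neighborhood $V$. Since $m$ is even, we can identify $\partial V$ with $\mathbb R^2/\mathbb Z^2$ so that
$$\lambda=(1,0),\qquad\mu=(-m/2,\,1).$$
Tile $\mathbb R^2$ by the rectangles of the grid $\mathbb Z\times\frac13\mathbb Z$.

A torus over $\partial V$ in $B_\pm$ has the form $\mathbb R^2/\langle\mu,m'\lambda\rangle$ with $m'\ge3$. Every nonzero vector of this lattice spans at least three grid steps in some coordinate. So closed cells embed in the torus, and any two meet in at most one cell.

**The cell structure.** Choose disjoint collars $\partial V\times[-1,1]$. In their preimages, take as cells
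$$x\times\{0\},\qquad x\times[0,1],\qquad x\times[-1,0],$$
for every cell $x$ of the tiling.

Triangulate the complement of the open collars $\Gamma$-equivariantly, so that the rectangles on its boundary are subdivided linearly. After enough barycentric subdivisions, this triangulation descends to a simplicial complex in both $B_\pm$, and the boundary is a full subcomplex.

The resulting decompositions are regular, and we check that they are polyhedral. Two simplices meet in a cell or not at all, and so do two collar cells. By fullness, a simplex meeting the collars does so in a single face $\tau$, and $\tau$ lies in one rectangle $y$. Its intersection with the adjoining prism over $x$ is $\tau\cap(x\cap y)$. This is empty or a face of $\tau$, because $x\cap y$ is empty or a face of the convex polygon $y$.

**The coloring.** Color each cell by the $\Gamma$-orbit of its lifts to $\mathbb R^3$. Faces and cofaces of a cell correspond bijectively to those of a lift. So condition 1 of Definition 4.1 holds on $B_+\sqcup B_-$. The color of a cell with lift $\tilde x$ occurs
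$$[\Gamma:\Gamma_\pm]\,/\,|\mathrm{Stab}_\Gamma(\tilde x)|$$
times in $B_\pm$. The two indices agree, so this is a common equitable coloring.

**Surgery by reflection.** The middle torus around the distinguished lift $\hat k$ is $\Sigma=\mathbb R^2/\langle\mu,m\lambda\rangle$. The reflection $\psi(a,b)=(-a,b)$ satisfies
$$\psi(\mu)=\mu+m\lambda,\qquad\psi(m\lambda)=-m\lambda.$$
It therefore descends to a cellular automorphism of $\Sigma$. It sends each cell of the grid to an integer horizontal translate of that cell, so **it preserves every color**.

Cut along $\Sigma$ and reglue the solid torus by $\psi$. Its meridian is now attached along $\mu+m\lambda$, so this is the surgery of Lemma C.1(c).

The collar is still the product of the tiled torus with a subdivided interval. Hence the new complex is polyhedral, by the check above. Identified cells have equal colors, so it inherits a coloring with unchanged multiplicities.

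The incidence counts are unchanged as well. For a cell off $\Sigma$, the only possible change is that its faces on $\Sigma$ are replaced by their images under $\psi$, which have the same colors. A cell $x$ on $\Sigma$ exchanges its cofaces inside the solid torus for those of $\psi(x)$. These are the prisms over its cofaces in $\Sigma$, and the color of such a prism is determined by the color of its base. So the two collections have the same colors.

For each given manifold, start from the appropriate $B_\pm$ and reglue along its own distinguished tori. By Lemma C.1, the result is a polyhedral decomposition of that manifold. All these decompositions have the same color multiplicities and incidence counts. Lemma 4.2 completes the proof. ∎

### C.4 Proof of Proposition 4.7

Take a common equitable coloring of the labeled subdivisions. The color of a simplex determines its set of vertex labels. For a tetrahedron $t$, let $r_it$ be its neighbor across the triangle missing label $i$. The color of $t$ determines the color of its face with any given label set, and hence the color of $r_it$.

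Take one tetrahedron for each equally colored pair $(t,t')$, with one member from each manifold. Glue $(t,t')$ to $(r_it,r_it')$ along the triangle missing label $i$. Any component of the resulting space projects onto both manifolds.

Corresponding edges of $t$ and $t'$ have the same color, so they lie in equally many tetrahedra. Hence both projections are coverings away from the vertices. The link of a vertex upstairs is then a connected cover of a 2-sphere, so it maps homeomorphically. Thus both projections are coverings. Their degrees agree, because the two subdivisions have equally many tetrahedra. ∎
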